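# Exact Price of Anarchy and Bicriteria Bounds for Transportation Networks with Several Vehicle Types and One-Sided Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selfish routing on roads shared by vehicle types that occupy different amounts of space. All types experience the same delay on a road, and that delay depends only on the space occupied on that road. For any family of continuous nondecreasing delay functions that contains the constants and is closed under scaling, and any monotone capacity model with bounded asymmetry, we give a formula for the exact worst-case price of anarchy and bicriteria. With $T$ types, the worst case is approached on at most $T+1$ parallel roads. We then evaluate the formula for affine delays with regular and smart vehicles, where the best known bounds for degree of asymmetry $k$ are $\min\{4/(4-k),\,4k/3\}$ (the first term for $k<4$) and $1+k/4$. If smart vehicles never need more space than regular ones, we obtain the exact price of anarchy for every $k$. It grows as $\frac43(k/4)^{2/3}$, and the exact bicriteria is the root $p>1$ of $p^2(p-1)=25k/64$. If, in addition, at most half of each demand is smart, the price of anarchy is at most $4$ for every $k$. We also find the exact growth exponents for polynomial delays and any number of consistently ordered types.

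## I. INTRODUCTION

A vehicle with adaptive cruise control can follow its predecessor more closely than a human driver can. The capacity of a road therefore depends on the mix of *smart* and *regular* vehicles on it. A planner can exploit this by sending each type to the roads where it causes the least congestion, but selfish drivers have no reason to do so. Two quantities measure the resulting loss. The *price of anarchy* is the worst ratio of equilibrium delay to optimal delay. The *bicriteria* is the factor by which demand must grow before optimal routing is sure to cost as much as selfish routing of the original demand.

Lazar, Coogan and Pedarsani [1] bounded both quantities in terms of the *degree of asymmetry* $k$, the largest ratio between the congestion effects of the two types on a road. For affine delays, their main theorem bounds the price of anarchy by $4/(4-k)$ when $k<4$, and the bicriteria by $1+k/4$. Their examples with linear growth in $k$ need a road on which smart vehicles cause more congestion than regular ones. They identify *one-sided* asymmetry, in which this never happens, as the realistic case. For that case, the best bounds we know of leave the price of anarchy between orders $\sqrt k$ and $k$ [2], [3].

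In this paper we close this gap by determining the worst case exactly. Throughout, the delay on a road is common to all types and depends only on the flow on that road.

- Theorem 1 gives the exact price of anarchy and bicriteria for any number of vehicle types. It covers every scale-closed family of continuous nondecreasing delays containing the constants, every monotone capacity model with bounded asymmetry, and convex restrictions on the composition of demand.
- Theorem 2 treats affine delays and two types whose headway ratio lies in a prescribed interval. The one-sided price of anarchy has order $k^{2/3}$, so neither previously known order is correct. The one-sided bicriteria has order $k^{1/3}$.
- Theorem 3 treats nonlinear delays. For polynomials of degree $\sigma$ and $T$ types that are ordered in the same way on every road, the price of anarchy has order $k^{\sigma-1/((1+1/\sigma)^T-1)}$. For two types and quartic delays, this lowers the known exponent from $4$ to $20/9$.
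- Theorem 4 shows that, with one-sided asymmetry and polynomial delays, capping the share of smart vehicles in every demand below $1$ gives bounds that do not depend on $k$.

The earlier proofs add the equilibrium conditions of all types with equal weights. We give each type its own weight, and we show by duality that the best choice of weights loses nothing.

Section II reviews earlier work, and Section III sets up the model. Section IV states the formula, proves its upper bound and evaluates it. Section V constructs matching networks, and Section VI concludes.

## II. PREVIOUS WORKS

For a single vehicle type, Roughgarden and Tardos [4] prove the bound $4/3$ for affine delays and the bicriteria bound $2$ for general delays. Roughgarden [5] shows that parallel roads give the worst price of anarchy. Correa, Schulz and Stier-Moses [6] derive both kinds of bound from one geometric parameter, which is the tool used in [1].

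The journal version [2] of [1] treats delays of degree $\sigma$ and two capacity models. With $\xi=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$, it proves

$$
\mathrm{PoA}\le \frac{k^\sigma}{1-\xi},\qquad \mathrm{PoA}\le\frac1{1-k\xi}\ \ (k\xi<1),\qquad \mathrm{BC}\le 1+k\xi, \tag{1}
$$

where BC denotes the bicriteria. It shows that the order $k^\sigma$ is attained under two-sided asymmetry. It also gives a one-sided affine example with ratio $1+k/(1+2\sqrt k)$. Lazar and Pedarsani [3] extend the affine price of anarchy bounds to several types.

Kapoor and Shin [7] bound the price of anarchy for commodity-dependent polynomial delays. Their bound is linear in the largest coefficient for nonatomic affine games with a common delay. They obtain a square-root bound for *atomic* two-commodity games whose roads differ only in the constant term. Mehr and Horowitz [8] distinguish homogeneous from heterogeneous asymmetry and study how equilibrium delay changes with the autonomy level. Kolarich and Mehr [9] give bounds that depend on that level when the smart vehicles are centrally routed. In our setting all vehicles are selfish.

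Our method uses several known ideas. The function $\varphi$ below is a reparametrization of the quantity $\omega(\lambda)$ in the $\lambda$-approach of Harks [10] and of Bonifaci, Harks and Schäfer [11]. Player-specific multipliers, and the use of linear programming duality to prove tightness, appear in Nadav and Roughgarden [12] and Bilò [13]. Benita et al. [14] use duality for nonatomic games with one type. What we add is the formula for several types with road-dependent headways, its realization on few parallel roads, and its evaluation.

## III. MOTIVATION AND MATHEMATICAL FORMULATION

### A. Motivation

The following network shows that one-sided asymmetry can be more harmful than the known examples suggest. We write $x$ and $y$ for the regular and smart flow on a road.

**Example 1.** Let $\lambda=k^{1/3}$. One unit of regular traffic and $\lambda$ units of smart traffic use two parallel roads with delays $x+y/k$ and $(x+y)/\lambda$. Put the regular traffic on the first road and the smart traffic on the second. Both delays equal $1$, so this is an equilibrium of cost $1+\lambda$. Exchanging the two types gives cost $\lambda^2/k+1/\lambda=2/\lambda$. The price of anarchy is therefore at least $k^{2/3}/2$.

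### B. Congestion Game Overview

There are $T$ vehicle types. For $z\in\mathbb R^T_{\ge0}$ let $|z|=\sum_i z_i$, and let $\Delta=\{z\ge0:|z|=1\}$ be the set of *mixes*. A game consists of a finite directed network and finitely many origin-destination pairs, each with a nonzero demand vector in $\mathbb R^T_{\ge0}$. All types may use the same paths.

Road $e$ has a *headway function* $h_e:\Delta\to(0,\infty)$, which gives the average space per vehicle at each mix. It also has a *delay function* $f_e$. When the road carries the flow vector $z_e$, every vehicle on it has delay

$$
c_e(z_e)=f_e\big(\ell_{h_e}(z_e)\big),\qquad \ell_h(z)=|z|\,h(z/|z|),\quad \ell_h(0)=0 .
$$

We call $\ell_h$ the *load*. The social cost is $C(z)=\sum_e c_e(z_e)|z_e|$. A routing is a Wardrop equilibrium if it uses only minimum-delay paths.

A class of games is specified by three sets.

1. The delay functions lie in a set $\mathcal F$ of continuous nondecreasing functions $[0,\infty)\to[0,\infty)$. It contains the constant $1$ and is closed under $f\mapsto a f(b\,\cdot)$ for $a,b>0$.
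2. The headway functions lie in a nonempty set $\mathcal H$ of continuous functions whose loads are nondecreasing in each coordinate. We assume that $K(a,b)=\sup_{h\in\mathcal H}h(a)/h(b)$ is bounded on $\Delta\times\Delta$.
3. The mix of every demand vector lies in a compact convex set $\Theta\subseteq\Delta$ that contains a point with all entries positive. Unless stated otherwise, $\Theta=\Delta$, which is no restriction.

Let $C^{OPT}(p)$ be the optimal social cost when all demands are multiplied by $p\ge1$. Define

$$
R_p=\inf \frac{C^{OPT}(p)}{C(z^{EQ})},
$$

where the infimum is over all games in the class and all their equilibria of positive cost. The price of anarchy of the class is $\mathrm{PoA}=1/R_1$, with $1/0=\infty$. Its bicriteria $\mathrm{BC}$ is the least $p\ge1$ with $R_p\ge1$.

### C. Delays and Asymmetry

For $\sigma\ge1$, let $\mathcal P_\sigma$ be the set of finite sums $\sum_d a_d\ell^d$ with $a_d\ge0$ and $0\le d\le\sigma$. The affine delays form $\mathcal P_1$.

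Headways are *linear* if $\mathcal H=\{a\mapsto\langle w,a\rangle:w\in W\}$ for some $W\subseteq\mathbb R^T_{>0}$. The load is then $\langle w,z\rangle$. This is the capacity model of [1], and we use it in all explicit results except Proposition 1.

**Definition 1.** Let $T=2$, with type 1 regular and type 2 smart. For $k\ge1$ and $1/k\le\kappa\le k$, the *asymmetry lies in* $[\kappa,k]$ if road $e$ has load $k_ex+y$ with $k_e\in[\kappa,k]$. It is *two-sided* if $\kappa=1/k$, *one-sided* if $\kappa=1$, and *homogeneous* if $\kappa=k$.

Every compact interval of positive ratios has this form, possibly after exchanging the types. The class $\mathcal C_k$ of [1] is the two-sided class with $\mathcal F=\mathcal P_1$.

**Definition 2.** The types are *ordered with asymmetry $k$* if $W=\{w:w_1\ge\dots\ge w_T\ge w_1/k>0\}$. For $T=2$ this is one-sided asymmetry.

## IV. BOUNDING THE PRICE OF ANARCHY

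### A. Preliminaries and the General Formula

For $\tau\in[0,1]$, let

$$
\varphi(\tau)=\sup\{u(\tau-f(u)):\ f\in\mathcal F,\ f(1)=1,\ 0\le u\le1\}.
$$

This is a supremum of affine functions with slopes in $[0,1]$. Hence $\varphi$ is convex, nondecreasing and 1-Lipschitz, and $\varphi(0)=0$. For all $f\in\mathcal F$ and $\ell,L\ge0$,

$$
\ell\,\big(\tau f(L)-f(\ell)\big)\le\varphi(\tau)\,Lf(L). \tag{2}
$$

Indeed, the left side is nonpositive if $\ell\ge L$ or $f(L)=0$. Otherwise, apply the definition to $f(L\,\cdot)/f(L)$ and $u=\ell/L$.

If $f\in\mathcal P_\sigma$ and $f(1)=1$, then $f(u)\ge u^\sigma$ on $[0,1]$. Maximizing $u(\tau-u^\sigma)$ gives

$$
\varphi(\tau)=\xi\tau^q\quad\text{for }\mathcal P_\sigma,\qquad q=1+1/\sigma .
$$

In particular, $\varphi(\tau)=\tau^2/4$ for affine delays. For the set of all continuous nondecreasing delays, letting $\sigma\to\infty$ shows that $\varphi(\tau)=\tau$.

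**Definition 3.** A *certificate* is a pair $(t,\mu)\in[0,1]^T\times\mathbb R^T$ such that

$$
\langle\mu,a\rangle\ge K(a,b)\,\varphi(\langle t,b\rangle)\qquad\text{for all }a,b\in\Delta. \tag{3}
$$

We set

$$
\gamma_p=\sup_{(t,\mu)\text{ certificate}}\ \min_{\theta\in\Theta}\ \langle pt-\mu,\theta\rangle .
$$

Every certificate has $\mu\ge0$. It follows that $\gamma_1\le1$ and that $\gamma_p\ge(p/p')\gamma_{p'}$ for $p\ge p'$. Moreover, $\gamma_p$ is 1-Lipschitz in $p$, and taking $t=(1,\dots,1)$ gives $\gamma_p\ge p-\sup K$. So the equation $\gamma_p=1$ has exactly one solution $p\ge1$.

**Theorem 1.** *Let $\mathcal F,\mathcal H,\Theta$ satisfy the assumptions of Section III-B, and let $p\ge1$.*

*(a) $R_p=\gamma_p$. Thus $\mathrm{PoA}=1/\gamma_1$, and $\mathrm{BC}$ is the solution of $\gamma_p=1$.*

*(b) The infimum $R_p$ is unchanged if we allow only one origin-destination pair joined by at most $2T$ parallel roads. If $\Theta=\Delta$, then $T+1$ roads suffice.*

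*Proof of $R_p\ge\gamma_p$.* The reverse inequality and part (b) are proved in Section V-A.

Fix a certificate $(t,\mu)$. We first show that every road cost $c=f\circ\ell_h$ satisfies

$$
c(z)\langle t,v\rangle-c(v)|v|\le c(z)\langle\mu,z\rangle\qquad\text{for all }z,v\in\mathbb R^T_{\ge0}. \tag{4}
$$

This is clear for $v=0$. Otherwise put $b=v/|v|$, $\ell=|v|h(b)$ and $L=\ell_h(z)$. By (2), the left side of (4) is

$$
\frac{\ell}{h(b)}\big(\langle t,b\rangle f(L)-f(\ell)\big)\le \frac{L}{h(b)}\,\varphi(\langle t,b\rangle)\,f(L).
$$

If $z=0$, this bound is zero. If $z\ne0$, then $L=|z|h(a)$ with $a=z/|z|$, and (3) gives (4).

Now let $z$ be an equilibrium of positive cost. Let pair $o$ have demand vector $d_o$ and minimum path delay $\pi_o$, and put

$$
E=\sum_e c_e(z_e)\,z_e=\sum_o\pi_od_o\in\mathbb R^T_{\ge0}.
$$

Then $|E|=C(z)$, and $E/|E|\in\Theta$ by convexity.

Let $v$ route $p$ times the demand. Every path of pair $o$ has delay at least $\pi_o$ under $z$, so $\sum_ec_e(z_e)v_e\ge pE$ in each coordinate. This is Smith's variational inequality [15], written separately for each type. Summing (4) over the roads gives

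$$
C(v)\ge\langle pt-\mu,E\rangle\ge C(z)\min_{\theta\in\Theta}\langle pt-\mu,\theta\rangle. \qquad\blacksquare
$$

For linear headways, the formula reduces to a concave maximization in $T$ variables.

**Corollary 1.** *Suppose that headways are linear, and let $K_{ij}=\sup_{w\in W}w_i/w_j$. Then*

$$
\gamma_p=\max_{t\in[0,1]^T}\ \min_{\theta\in\Theta}\ \sum_i\theta_i\Big(pt_i-\max_jK_{ij}\varphi(t_j)\Big). \tag{5}
$$

*In particular, for $\Theta=\Delta$,*

$$
\gamma_p=\max_{t\in[0,1]^T}\ \min_{i,j}\ \big(pt_i-K_{ij}\varphi(t_j)\big). \tag{6}
$$

*Proof.* Taking unit vectors for $a$ and $b$ in (3) gives $\mu_i\ge\max_jK_{ij}\varphi(t_j)$. Conversely, suppose these inequalities hold. Fix $w\in W$ and let $M=\max_j\varphi(t_j)/w_j$. Convexity gives $\varphi(\langle t,b\rangle)\le M\langle w,b\rangle$, and we have $Mw_i\le\mu_i$ for each $i$. Therefore

$$
\frac{\langle w,a\rangle}{\langle w,b\rangle}\,\varphi(\langle t,b\rangle)\le M\langle w,a\rangle\le\langle\mu,a\rangle ,
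$$

which is (3). Choosing the smallest allowed $\mu$ yields (5). $\blacksquare$

### B. Affine Costs

**Theorem 2.** *Consider two types, affine delays and asymmetry in $[\kappa,k]$.*

*(a) If $4\kappa\ge(1+\sqrt k)^2$, which includes the homogeneous case, then*

$$
\mathrm{PoA}=1+\frac{k}{1+2\sqrt k}.
$$

*Otherwise, with $k^*=16\kappa^2(\kappa+1)/(4\kappa+1)$,*

$$
\mathrm{PoA}=\begin{cases}\left(\dfrac{\sqrt{4+4k+k/\kappa}-2}{k}-\dfrac1{4\kappa}\right)^{-1}, & k\le k^*,\\[3mm] \dfrac{4(\kappa+s)}{3s^2}, & k>k^*,\end{cases}
$$

*where $s$ is the unique root in $(0,1)$ of $ks^3(4\kappa+s)=16\kappa^2(\kappa+s)$.*

*(b) The bicriteria takes the following values.*

- *One-sided asymmetry: the root $p>1$ of $p^2(p-1)=25k/64$.*
- *Homogeneous asymmetry: $1+k\tau^2/4$, where $\tau\in(0,1]$ solves $k\tau^3-\tau^2+4\tau=4$.*
- *Two-sided asymmetry: $1+k/4$ for $k\le4$, and $\sqrt k$ for $k\ge4$.*

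In the one-sided case $k^*=32/5$, and for $k\le32/5$ part (a) reads

$$
\mathrm{PoA}=\frac{4k}{4\sqrt{4+5k}-8-k}.
$$

As $k\to\infty$ we have $s\sim(4/k)^{1/3}$, so $\mathrm{PoA}\sim\frac43(k/4)^{2/3}$.

For the proof, note that $K_{12}=k$, $K_{21}=1/\kappa$ and $K_{11}=K_{22}=1$. So (6) maximizes over $[0,1]^2$ the minimum of the four functions

$$
A_1=pt_1-k\varphi(t_2),\qquad A_2=pt_2-\varphi(t_1)/\kappa,\qquad D_i=pt_i-\varphi(t_i)\quad(i=1,2).
$$

Since $p\ge1$, the map $\tau\mapsto p\tau-\varphi(\tau)$ is nondecreasing. Two lemmas identify the maximizer. The first holds for every $\mathcal F$.

**Lemma 1.** *Let $\tau\in(0,1]$ solve $p\tau+(k-1)\varphi(\tau)=p$. If $\kappa\varphi(\tau)\ge\varphi(1)$, then $\gamma_p=p\tau-\varphi(\tau)$. This condition always holds when $\kappa=k$.*

*Proof.* At $t=(1,\tau)$ we have $A_1=D_2$, $A_2\ge D_2$ and $D_1\ge D_2$. Thus $\gamma_p\ge p\tau-\varphi(\tau)$.

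At any other point, either $t_2\le\tau$, and then $D_2\le p\tau-\varphi(\tau)$, or $t_2\ge\tau$, and then $A_1\le p-k\varphi(\tau)=p\tau-\varphi(\tau)$.

Finally, the Lipschitz property gives $\varphi(1)\le\varphi(\tau)+p(1-\tau)=k\varphi(\tau)$. $\blacksquare$

**Lemma 2.** *Let delays be affine. Suppose that $0<t_1\le1$, $t_2>0$ and $A_1(t)=A_2(t)$. Then $t_2\le t_1$. Suppose further that $\kappa t_2^2\le t_1^2$ and $kt_1t_2\le4\kappa p^2$, with equality in the latter unless $t_1=1$. Then $\gamma_p=A_1(t)$.*

*Proof.* Since $k\ge1/\kappa$, the equation $A_1=A_2$ gives

$$
pt_1+\frac{t_1^2}{4\kappa}=pt_2+\frac{kt_2^2}{4}\ge pt_2+\frac{t_2^2}{4\kappa}.
$$

Hence $t_2\le t_1$. Together with $\kappa t_2^2\le t_1^2$, this gives $D_1\ge D_2\ge A_2$ at $t$. So $\gamma_p\ge A_1(t)$.

For the converse, fix $\lambda=kt_2/(2p)$. The concave function $A_1+\lambda A_2$ has gradient $\big(p-kt_1t_2/(4\kappa p),\,0\big)$ at $t$. The first entry is nonnegative, and it vanishes unless $t_1=1$. So $t$ maximizes this function on $[0,1]^2$. It follows that $\min\{A_1,A_2\}\le(A_1+\lambda A_2)/(1+\lambda)\le A_1(t)$ on the whole square. $\blacksquare$

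*Proof of Theorem 2.* For part (a), set $p=1$. The root in Lemma 1 is $\tau=2/(1+\sqrt k)$, and the condition of that lemma is $4\kappa\ge(1+\sqrt k)^2$. When it holds, $\gamma_1=(1+2\sqrt k)/(1+\sqrt k)^2$, as claimed. From now on assume that it fails, so that $1/\sqrt\kappa>\tau$.

CASE 1: $k\le k^*$. Take $t_1=1$ and $t_2=(\sqrt{4+4k+k/\kappa}-2)/k$. This is the positive root of

$$
\frac{kt_2^2}{4}+t_2=1+\frac1{4\kappa},
$$

so $A_1=A_2$. Because $1/\sqrt\kappa>\tau$, we have $(k-1)/(4\kappa)+1/\sqrt\kappa>1$. The left side of the displayed equation therefore exceeds the right side at $1/\sqrt\kappa$, and so $\kappa t_2^2<1$. The inequality $kt_2\le4\kappa$ is equivalent to $k\le k^*$. Lemma 2 gives $\gamma_1=t_2-1/(4\kappa)$.

CASE 2: $k>k^*$. The function $16\kappa^2(\kappa+s)/(s^3(4\kappa+s))$ decreases strictly from $\infty$ to $k^*$ on $(0,1]$. So the root $s$ exists and is unique. Take

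$$
t_1=s,\qquad t_2=\frac{4\kappa}{ks}=\frac{s^2(4\kappa+s)}{4\kappa(\kappa+s)} .
$$

Substitution gives $A_1=A_2=3s^2/(4(\kappa+s))$, and hence $t_2\le s$. The last expression for $t_2$ also shows that $t_2\le s^2/\kappa\le s/\kappa$. Multiplying these two bounds gives $\kappa t_2^2\le s^2$. Since $kt_1t_2=4\kappa$, Lemma 2 applies.

For part (b), it suffices to check that $\gamma_p=1$ at the stated value of $p$.

In the one-sided case take $t=(1,5/(4p))$. Then $A_1=A_2=1$, so $t_2\le t_1$. Also $kt_2\le4p^2$, because $p^3\ge25k/64>5k/16$. Lemma 2 applies.

In the homogeneous case the cubic says that $p\tau-\tau^2/4=1=p-k\tau^2/4$. So $\tau$ is the root in Lemma 1, and $\gamma_p=1$.

In the two-sided case apply Lemma 2 with $t=(1,1)$ if $k\le4$, and with $t=(2/\sqrt k,2/\sqrt k)$ if $k\ge4$. In both cases $A_1=A_2=1$. The condition $kt_1t_2\le4p^2/k$ reduces to $k\le4$ in the first case and is an equality in the second. $\blacksquare$

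### C. Nonlinear Costs

**Theorem 3.** *Let headways be linear.*

*(a) Consider $T\ge2$ ordered types with asymmetry $k$ and delays in $\mathcal P_\sigma$. Put $Q=q^T$ and $\eta=(q^{T-1}-1)/(Q-1)$. For fixed $\sigma$ and $T$, as $k\to\infty$,*

$$
\mathrm{PoA}\sim\frac{Q}{Q-1}\,(Q\xi)^{\frac1{Q-1}}\,(\xi k)^{\sigma-\frac1{Q-1}} .
$$

*For every $k\ge1$, we have $(\xi k)^\eta\le\mathrm{BC}\le2k^\eta$.*

*(b) Consider two types with homogeneous asymmetry and delays in $\mathcal P_\sigma$. Then $\mathrm{PoA}=1/(\tau-\xi\tau^q)$, where $\tau+(k-1)\xi\tau^q=1$. As $k\to\infty$, $\mathrm{PoA}\sim(\xi k)^{\sigma/(\sigma+1)}$.*

*(c) Consider two types with asymmetry in $[\kappa,k]$ and arbitrary continuous nondecreasing delays. Then*

$$
\mathrm{BC}=\max\left\{1+\sqrt k,\ \ \tfrac12+\sqrt{\tfrac14+k+k/\kappa}\right\}.
$$

*Proof.* In part (a), $K_{ij}=k$ for $i<j$ and $K_{ij}=1$ for $i\ge j$. Put $N=1+q+\dots+q^{T-2}$ and $S=qN$. Summing the series gives

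$$
\frac{S}{Q-1}=\sigma-\frac1{Q-1},\qquad \eta=\frac{N}{N+q^{T-1}} .
$$

Let $M=\xi(\xi k)^S$ and $\tau=(QM)^{-1/(Q-1)}$. The claim about the price of anarchy is that $\gamma_1\sim(1-1/Q)\tau$.

Let $t$ attain (6) for $p=1$. Since $\gamma_1\ge0$, we have $t_i\ge\xi kt_{i+1}^q$ for $i<T$. Iterating gives $\xi t_1^q\ge Mt_T^Q$. Therefore

$$
\gamma_1\le t_T-\xi t_1^q\le\max_{u\ge0}\,(u-Mu^Q)=(1-1/Q)\tau .
$$

For the converse, fix $\varepsilon>0$. Set $t_T=\tau$ and $t_i=(1+\varepsilon)\xi kt_{i+1}^q$ for $i<T$. Then $t_i$ is a positive constant times $k^{-\nu_i}$, where $\nu_i=\sigma-q^{T-i}/(Q-1)$. These exponents increase strictly with $i$, and $\nu_1=\nu_T/q>0$. So for large $k$ we have $1\ge t_1\ge\dots\ge t_T$, and $\tau=o(t_i)$ for $i<T$. Also $\xi t_1^q=(1+\varepsilon)^S\tau/Q$.

For $i<T$ and large $k$, the minimum over $j$ in (6) is thus

$$
t_i-\max\Big\{\xi t_1^q,\ \frac{t_i}{1+\varepsilon}\Big\}=\frac{\varepsilon t_i}{1+\varepsilon}\ge\tau .
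$$

For $i=T$ it is $\tau\big(1-(1+\varepsilon)^S/Q\big)$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves the asymptotic formula.

Next suppose that $\gamma_p\ge1$. A maximizer then satisfies $pt_T\ge1$ and $pt_i\ge\xi kt_{i+1}^q$ for $i<T$. Hence $1\ge t_1\ge(\xi k/p)^Np^{-q^{T-1}}$, which gives $p\ge(\xi k)^\eta$.

Conversely, take $p=2k^\eta$ and $t_i=k^{-\rho_i}$, where $\rho_1=0$ and $\rho_{i+1}=(\rho_i+1-\eta)/q$. The $\rho_i$ increase, and $\rho_T=(1-\eta)N/q^{T-1}=\eta$. Thus $pt_i\ge2$ for all $i$, and $kt_{i+1}^q=pt_i/2$ for $i<T$. Since $\xi\le1$, we obtain $\max_jK_{ij}\varphi(t_j)\le pt_i/2$. So $\gamma_p\ge1$.

Part (b) is Lemma 1 with $p=1$. As $k\to\infty$, we have $\tau\to0$ and $k\xi\tau^q\to1$, which gives the asymptotic formula.

In part (c), $\varphi(\tau)=\tau$. So $\gamma_p\ge1$ exactly when some $t\in[0,1]^2$ satisfies

$$
pt_1\ge1+kt_2,\qquad pt_2\ge1+t_1/\kappa,\qquad (p-1)t_1\ge1,\qquad (p-1)t_2\ge1 .
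$$

The first and last conditions give $(p-1)^2\ge k$. The first two give $p^2t_1\ge p+k+kt_1/\kappa\ge(p+k+k/\kappa)t_1$, so $p(p-1)\ge k+k/\kappa$.

The stated value is the least $p\ge1$ satisfying these two inequalities. It is at most $1+k$, because $1/\kappa\le k$. At this value, $t=(1,(p-1)/k)$ lies in the square and meets all four conditions. $\blacksquare$

Part (c) extends the factor $2$ of [4]. The exact factor is $1+\sqrt k$ for homogeneous asymmetry, $(1+\sqrt{1+8k})/2$ for one-sided asymmetry, and $1+k$ for two-sided asymmetry.

### D. Dependence on the Autonomy Level

The *autonomy level* of an origin-destination pair is the fraction of its demand that is smart. In Example 1 it tends to $1$ as $k$ grows. We now show that this is necessary for the loss to be unbounded. Define

$$
\psi(c)=\max_{0\le s\le1}(cs-\xi s^q)=\begin{cases}c-\xi,& c\ge(\sigma+1)^{-1/\sigma},\\ c^{\sigma+1},&\text{otherwise},\end{cases}
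$$

$$
G(a,b)=\max_{0\le s\le1}(as-bs^2/4)=\begin{cases}a-b/4,& b\le2a,\\ a^2/b,&\text{otherwise}.\end{cases}
$$

**Theorem 4.** *Consider two types with one-sided asymmetry, and let $0<\alpha<1$.*

*(a) Suppose that delays lie in $\mathcal P_\sigma$ and every autonomy level is at most $\alpha$. Then, for every $k$,*

$$
\mathrm{PoA}\le\frac1{\psi(1-\alpha)},\qquad \mathrm{BC}\le\frac{1+\xi}{1-\alpha}.
$$

*These bounds are the limits of $\mathrm{PoA}$ and $\mathrm{BC}$ as $k\to\infty$.*

*(b) Suppose that delays are affine and every autonomy level equals $\alpha$. With $r=\alpha/(1-\alpha)$,*

$$
\frac1{\mathrm{PoA}}=\begin{cases}G(1-\alpha+\alpha/\sqrt k,\ 1),& r\le\min\{\sqrt k/2,\ k^{1/4}\},\\ G(1,\ \alpha+(1-\alpha)k),& r\ge\min\{k/2,\ \sqrt k\},\\ G(1-\alpha,\alpha)+G(\alpha,(1-\alpha)k),&\text{otherwise}.\end{cases}
$$

For affine delays, part (a) bounds the price of anarchy by $4/(3-4\alpha)$ when $\alpha\le1/2$, and by $(1-\alpha)^{-2}$ when $\alpha\ge1/2$.

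*Proof.* At autonomy level $\alpha'$, the sum in (5) is

$$
J_{\alpha'}(t)=(1-\alpha')\big(pt_1-\max\{\varphi(t_1),k\varphi(t_2)\}\big)+\alpha'\big(pt_2-\max\{\varphi(t_1),\varphi(t_2)\}\big).
$$

For part (a), we have $J_{\alpha'}(t_1,0)\ge p(1-\alpha)t_1-\varphi(t_1)$ whenever $\alpha'\le\alpha$. Hence $\gamma_p\ge\psi(p(1-\alpha))$. Since $\psi(1+\xi)=1$, both bounds follow.

Conversely, a maximizer $t$ of (5) satisfies

$$
0\le\gamma_p\le J_\alpha(t)\le\psi(p(1-\alpha))+\alpha pt_2 .
$$

The inequality $J_\alpha(t)\ge0$ forces $(1-\alpha)k\xi t_2^q\le p$, so $t_2\to0$ as $k\to\infty$. Thus $\gamma_p\to\psi(p(1-\alpha))$ for each $p$. Since $\psi$ is strictly increasing, both limits follow.

For part (b), set $p=1$. If $t_1<t_2$, then raising $t_1$ to $t_2$ increases $J_\alpha$. If $\sqrt k\,t_2<t_1$, then raising $t_2$ to $t_1/\sqrt k$ does the same. So we may restrict to the part of the square where $t_2\le t_1\le\sqrt k\,t_2$. There $J_\alpha$ equals the concave function

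$$
P(t)=(1-\alpha)t_1-\alpha t_1^2/4+\alpha t_2-(1-\alpha)kt_2^2/4 .
$$

On the whole square, $P$ is maximized at $t^\circ=(\min\{1,2/r\},\ \min\{1,2r/k\})$.

In the third case of the statement, $t^\circ$ lies in the restricted region, and $P(t^\circ)$ is the stated sum. In the first case, $\sqrt k\,t_2^\circ\le t_1^\circ$. The segment from any point of the region to $t^\circ$ then meets the side $t_1=\sqrt k\,t_2$, and $P$ does not decrease along this segment. So the maximum lies on that side. In the second case, $t_2^\circ\ge t_1^\circ$, and the same argument puts the maximum on the side $t_1=t_2$. Restricting $P$ to these two sides gives the first two expressions. $\blacksquare$

### E. Platooning Only Behind Smart Vehicles

The second capacity model of [2] lets a smart vehicle platoon only behind another smart vehicle. With one-sided asymmetry, its headway functions are $h(a)=k_e-(k_e-1)a_2^2$ with $k_e\in[1,k]$. The partial derivatives of the load are $k_e+(k_e-1)a_2^2$ and $k_e-(k_e-1)a_2(2-a_2)$. Both are positive, so Theorem 1 applies.

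Write $\gamma_p^{II}(k)$ for the value in this model, and $\gamma_p^{I}(k)$ for the value with one-sided linear headways.

**Proposition 1.** *For all $\mathcal F$ and $\Theta$ as in Section III-B, we have $\gamma_p^I(2k-1)\le\gamma_p^{II}(k)\le\gamma_p^I(k)$.*

*Proof.* The two models agree at unit vectors. By the proof of Corollary 1, every certificate for the second model is then a certificate for the first. This gives the right inequality.

For the left inequality, fix $t$. Put $\mu_1=\max\{\varphi(t_1),(2k-1)\varphi(t_2)\}$ and $\mu_2=\max\{\varphi(t_1),\varphi(t_2)\}$. Since $h(b)\ge k_eb_1+b_2$, convexity gives

$$
\varphi(\langle t,b\rangle)/h(b)\le\max\{\varphi(t_1)/k_e,\ \varphi(t_2)\}.
$$

Also $h(a)\le k_e$, and $h(a)=1+(k_e-1)a_1(1+a_2)\le(2k-1)a_1+a_2$. Multiplying these bounds shows that $(t,\mu)$ satisfies (3). $\blacksquare$

Consequently, the two-type exponents of Theorem 3(a), and all of Theorem 4(a), also hold for the second capacity model.

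## V. TIGHTNESS OF THE BOUND

### A. Parallel Roads

*Proof of $R_p\le\gamma_p$ and of Theorem 1(b).* Fix $g>\gamma_p$. We construct a parallel network with an equilibrium of cost $1$ and with $C^{OPT}(p)<g$.

Call $\omega=(f,h,a,b,u)$ a *template* if $f\in\mathcal F$, $f(1)=1$, $h\in\mathcal H$, $a,b\in\Delta$ and $u\in[0,1]$. Put $r_\omega=u\,h(a)/h(b)$. By the definitions of $K$ and $\varphi$, a pair $(t,\mu)\in[0,1]^T\times\mathbb R^T$ is a certificate if and only if

$$
r_\omega\big(\langle t,b_\omega\rangle-f_\omega(u_\omega)\big)\le\langle\mu,a_\omega\rangle \tag{7}
$$

for every template $\omega$. Since $g>\gamma_p$, no such pair also satisfies

$$
\langle pt-\mu,\theta\rangle\ge g \tag{8}
$$

for every $\theta\in\Theta$.

Taking $u=0$ and unit vectors $a$ in (7) gives $T$ constraints stating that $\mu\ge0$. Together with (8) for one strictly positive $\theta$, they confine $(t,\mu)$ to a compact set. All the constraints are closed. Hence there are finite sets $\Omega_0$ of templates and $\Theta_0\subseteq\Theta$, including those just named, for which (7) and (8) already have no solution.

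Consider the linear program that maximizes $\zeta$ over $(t,\mu,\zeta)$ subject to

$$
t\in[0,1]^T,\qquad \text{(7) for }\omega\in\Omega_0,\qquad \zeta\le\langle pt-\mu,\theta\rangle\ \text{ for }\theta\in\Theta_0 .
$$

The origin is feasible, and the optimal value is less than $g$.

In the dual program, the multipliers of the last group of constraints sum to $1$. They define a point $\bar\theta$ in the convex hull of $\Theta_0$, and so $\bar\theta\in\Theta$. Let $m_\omega\ge0$ be the multipliers of (7), and let $n\in\mathbb R^T_{\ge0}$ be those of $t_i\le1$. Strong duality gives

$$
\sum_\omega m_\omega a_\omega=\bar\theta,\qquad \sum_\omega m_\omega r_\omega b_\omega+n\ge p\bar\theta,\qquad \sum_\omega m_\omega r_\omega f_\omega(u_\omega)+|n|<g. \tag{9}
$$

Take one origin-destination pair with demand $\bar\theta$. For each $\omega$ with $m_\omega>0$, add a road with cost

$$
c_\omega(z)=f_\omega\!\left(\frac{\ell_{h_\omega}(z)}{m_\omega h_\omega(a_\omega)}\right).
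$$

If $n\ne0$, also add a road of constant delay $1$. This game belongs to the class.

Sending $m_\omega a_\omega$ along each road $\omega$ meets the demand and makes every delay equal to $1$. This routing is an equilibrium of cost $1$.

Now send $m_\omega r_\omega b_\omega$ along each road $\omega$, and send $n$ along the constant road. The delay on road $\omega$ becomes $f_\omega(u_\omega)$. By (9), this carries at least $p\bar\theta$ at a cost below $g$. Removing the excess flow cannot raise the cost, because loads and delays are nondecreasing. Hence $C^{OPT}(p)<g$.

It remains to count the roads. Keep $\bar\theta$ fixed, and minimize the last expression in (9) over $m,n\ge0$ subject to the first two conditions. This linear program has $2T$ constraints besides nonnegativity. It therefore has an optimal solution with at most $2T$ positive variables, and this gives at most $2T$ roads.

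If $\Theta=\Delta$, we may instead let $\bar\theta=\sum_\omega m_\omega a_\omega$ vary. The conditions become

$$
\sum_\omega m_\omega=1,\qquad \sum_\omega m_\omega(r_\omega b_\omega-pa_\omega)+n\ge0 .
$$

These are $T+1$ constraints, so $T+1$ roads suffice. Letting $g$ decrease to $\gamma_p$ completes the proof. $\blacksquare$

### B. Examples

The following networks attain the one-sided affine price of anarchy.

**Example 2.** Take three parallel roads with delays

$$
c_1=x+y/k,\qquad c_2=(x+y)/\lambda,\qquad c_3=1,
$$

and route one unit of regular traffic and $\lambda$ units of smart traffic. As in Example 1, there is an equilibrium of cost $1+\lambda$.

For $k\le32/5$, choose $\lambda=(\sqrt{4+5k}-2)/2$, which is at most $2$. Send the smart traffic along road 1. Send $\lambda/2$ units of regular traffic along road 2, and the rest along road 3. The cost is $\lambda^2/k+1-\lambda/4$. Because $\lambda^2+2\lambda=5k/4$, this equals $(1+\lambda)(2\lambda/k-1/4)$, and the ratio is the value in Theorem 2(a).

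For $k>32/5$, choose $\lambda=2/s$, with $s$ as in Theorem 2(a). Exchanging the types on roads 1 and 2 costs

$$
\frac{\lambda^2}{k}+\frac1\lambda=\frac{3s(2+s)}{4(1+s)}.
$$

The ratio is $4(1+s)/(3s^2)$, again the value in Theorem 2(a).

### C. Discussion

The earlier bounds correspond to equal weights. If $K\le k$, then $t_i=\tau$ and $\mu_i=k\varphi(\tau)$ form a certificate. The choice $\tau=1$ gives the main theorem of [1] and the last two bounds in (1). The choice $\tau=k^{-\sigma}$ gives the first.

With one-sided linear headways, delays in $\mathcal P_\sigma$ and $k>1$, such a certificate is never optimal. At $t_1=t_2=\tau>0$, the function $A_1$ is strictly smaller than $A_2$, $D_1$ and $D_2$. Lowering $t_2$ slightly then raises the minimum. So each bound in (1) is strictly improved in this class for every $k>1$.

The table compares the values at $k=2.5$, the headway ratio that [1] regards as realistic. The entries are rounded, and the one-sided quartic entry is a numerical evaluation of (6).

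| Quantity | Upper bound in [1], [2] | Exact, one-sided | Exact, homogeneous |
|---|---|---|---|
| Price of anarchy, affine | 2.667 | 1.740 | 1.601 |
| Bicriteria, affine | 1.625 | 1.459 | 1.422 |
| Price of anarchy, degree 4 | 84.0 | 6.38 | 3.20 |

Theorem 2 also explains the one-sided example of [2]. That example is a worst case among homogeneous affine networks. It remains one as long as every $k_e$ lies in $[(1+\sqrt k)^2/4,\,k]$. The larger order $k^{2/3}$ arises when roads on which platooning helps a great deal coexist with roads on which it does not help.

## VI. CONCLUSIONS

We have determined the worst-case price of anarchy and bicriteria under mixed autonomy when each road's delay depends only on its own load, under the scaling, monotonicity and boundedness assumptions of Section III-B. One weight per vehicle type gives the exact values, and a few parallel roads approach them. For affine delays with one-sided asymmetry, the two quantities have orders $k^{2/3}$ and $k^{1/3}$. Both are bounded independently of $k$ when all autonomy levels stay below a fixed $\alpha<1$. Our results do not cover the nonseparable costs also studied in [1], in which one road's flow delays another road.
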